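\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\bfr}{\mathbf{r}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lS}{\lambda_{\Sigma}}

\begin{document}
\title{Routing rates of skill-based queues with deterministic waiting time thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study skill-based queues with Poisson arrivals and exponential, server-dependent service times, in which a compatibility line opens to a customer when its waiting time reaches a deterministic threshold.
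We ask which long-run routing rates can be obtained by tuning the thresholds.
We find that all feasible rates can, provided that ties between lines that open simultaneously may be broken at random.
On any compatibility graph, every rate vector that serves all arrivals and leaves each server some spare capacity is realized exactly by a stable threshold policy, with infinite thresholds on unused lines.
This holds under First--Come--First--Served service and under any other fixed rule that scores customers by type and waiting time, including static priority rules that are unstable without thresholds.
The proof combines Brouwer's fixed point theorem with a Kingman-type inequality, which we derive from the Harris--FKG inequality.
It also shows that the mean number of customers is at most the total arrival rate divided by the smallest spare capacity.
When the spare capacities are equal, thresholds therefore cause no more mean delay than random routing with the same rates.
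\end{abstract}

\section{Introduction}
A skill-based service system must decide how long a customer waits for a good match before it settles for a worse one.
Waiting time thresholds make this decision in a simple way: each compatibility line carries a number, and a customer may use the line once it has waited that long.
Van Kempen, Anton and Sloothaak~\cite{vanKempen2025} proved that, under First--Come--First--Served (FCFS) service and with at most one threshold line per server, thresholds leave the stability region unchanged.
The purpose of thresholds, however, is to change who is served by whom.
We therefore ask how much control they give over the \emph{routing rates}, the long-run numbers of customers per unit time on each line.

We prove that they give full control.
Our setting has Poisson arrivals and exponential service times whose rates depend only on the server.
We allow infinite thresholds, and we allow a customer to break ties at random when several idle servers open to it at the same instant.
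Then the rates of stable threshold policies are exactly those that serve all arrivals and load every server strictly below its capacity.
The graph and the number of threshold lines per server are arbitrary.
Moreover, FCFS may be replaced by any fixed rule that scores the eligible customers by type and waiting time.
In particular, thresholds can stabilize each such rule in the entire capacity region.
Priority rules are named as an open direction in~\cite{vanKempen2025}, and without thresholds they can be unstable already in the $N$-model~\cite{Tezcan2013}.
The result is an existence theorem: we bound the thresholds, but we have no formula for them.
Section~\ref{sec:assumption} shows that it fails with deterministic tie-breaking, and with service rates that also depend on the customer type.

The literature offers three ways to approach such a question.
The first is to compute the rates and invert the formula.
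Explicit expressions underlie the complete families of single-server disciplines of Mitrani and Hine~\cite{Mitrani1977}, and the proofs that back-off rates can achieve every interior throughput vector of a random-access network~\cite{Jiang2010,vandeVen2011}.
These are the models for our theorem.
For FCFS without thresholds, product forms and matching rates are known~\cite{Adan2012,Adan2014}.
With waiting time thresholds, however, the analyses that we know of treat at most two types and two servers~\cite{Bekker2011,Koole2012,Koole2015}.

The second is to pass to heavy traffic.
Af\`eche, Caldentey and Gupta~\cite{Afeche2022} balance matching rewards against delay under FCFS by choosing which lines to keep.
This amounts to thresholds in $\{0,\infty\}$, and it yields finitely many rate vectors for a given system.
Bell and Williams~\cite{Bell2005} combine queue length thresholds with priorities tailored to a tree of lines, and prove asymptotic optimality.
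We instead prescribe the rates exactly, at a fixed load, for a given priority rule, and on graphs that may have cycles.

The third is to enlarge the class of policies.
For stochastic matching models, Comte, Mathieu, Varma and Bu\v{s}i\'c~\cite{Comte2021} reach every interior point of the rate polytope by a convexity argument over policies with an enlarged state.
In our model, any feasible rates are trivially obtained by \emph{random routing}, which assigns each arrival to a server-specific queue by an independent lottery.
Neither argument applies within the class of threshold policies, which is finite-dimensional and not closed under time sharing.

Instead, we use positive correlations.
For a fixed policy, the set of waiting customers and busy servers is a monotone function of the Poisson input.
This compares one policy on two inputs, so it avoids the obstacles to coupling two policies that are reported in~\cite{vanKempen2025}.
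Monotonicity gives a steady state by the scheme of Loynes~\cite{Loynes1962}, as in FCFS matching~\cite{Adan2018}, and it makes the Harris--FKG inequality~\cite{Last2017} available.
We insert this inequality into a drift identity of the kind used by Kingman~\cite{Kingman1962} and by Eryilmaz and Srikant~\cite{Eryilmaz2012}, where it takes over the role of state space collapse.
The outcome bounds the queue in front of each server in terms of that server's spare capacity, uniformly over the thresholds.
A bound of a similar spirit for priority matching, with constants that depend on abandonment rates, was recently given in~\cite{Arnosti2026}.
Our bound supplies the boundary behavior needed for a price adjustment argument of the type familiar from equilibrium theory.

This paper thus makes three contributions.
First, we characterize the routing rates of stable threshold policies.
Second, we place the number of customers under any stable threshold policy between two $M/M/1$ queues that are determined by its routing rates.
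Third, we bound the thresholds that realize given rates, and show that under FCFS the bound is attained up to a constant factor in the $X$-model.

Section~\ref{sec:model} describes the model and its pathwise formulation.
Section~\ref{sec:rates} states the results and outlines the proofs, which are given in Appendix~\ref{app:proofs}.
Section~\ref{sec:example} treats the $X$-model, and Section~\ref{sec:assumption} discusses the assumptions.

\section{Model and pathwise formulation}
\label{sec:model}
We follow the notation of~\cite{vanKempen2025}.
There are finite sets of customer types $\calI$, servers $\calJ$ and lines $\calL\subseteq\calI\times\calJ$, and every type has at least one line.
Type $i$ arrives as a Poisson process of rate $\lambda_i>0$, and server $j$ has exponential service times of rate $\mu_j>0$, all independent.
Service is non-preemptive.
Write $\lS:=\sum_i\lambda_i$, $\mu_\Sigma:=\sum_j\mu_j$ and $\mu_{\min}:=\min_j\mu_j$.
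Sums, minima and unions over doubly indexed quantities are restricted to $\calL$.

\subsection{Threshold policies and routing rates}
A \emph{threshold policy} consists of thresholds $\tau_{ij}\in[0,\infty]$, $(ij)\in\calL$, with
\begin{equation}
\label{eq:normalization}
\min_j\tau_{ij}=0,\qquad i\in\calI,
\end{equation}
and, for each type, a probability distribution on the rankings of its compatible servers.
Each customer draws its ranking independently on arrival.
A type-$i$ customer is \emph{eligible} for server $j$ from the moment its waiting time reaches $\tau_{ij}$, so a line with $\tau_{ij}=\infty$ is never used.
A waiting customer that becomes eligible for an idle server starts service at once.
If it becomes eligible for several idle servers at the same instant, it takes the first of them in its ranking.
The ranking has no other use.

A \emph{priority rule} is a family of measurable score functions $p_{ij}:[0,\infty)\to\R$.
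A type-$i$ customer that has waited for time $w$ has score $p_{ij}(w)$ at server $j$.
After a service completion, a server takes the eligible waiting customer with the highest score, with ties going to the oldest, and it idles if there is none.
FCFS corresponds to $p_{ij}\equiv0$, and static priorities to constant $p_{ij}$.

A policy is \emph{stable} if, starting from the empty system, the number of customers is tight over time.
Lemma~\ref{lem:monotone} below shows that the system then reaches the same steady state from every initial state, and that it is empty for a positive fraction of time.
Let $D_{ij}(s,t]$ count the service starts on line $(ij)$ during $(s,t]$.
The \emph{routing rates} of a stable policy are the almost sure limits
\[
r_{ij}:=\lim_{t\to\infty}D_{ij}(0,t]/t ,\qquad (ij)\in\calL,
\]
and the \emph{spare capacity} of server $j$ is $\delta_j(\bfr):=\mu_j-\sum_i r_{ij}$.

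\subsection{Set-valued process}
For use in the proofs, we let each waiting customer abandon at a rate $\gamma\geq0$.
The model of interest, and the setting of both theorems in Section~\ref{sec:rates}, is $\gamma=0$.

\paragraph{Input}
The input is a Poisson process on the time axis $\R$ with two kinds of points.
A \emph{customer} $c=(a,i,\bfu,e)$ has an arrival time $a$, a type $i$, a uniform mark $\bfu\in[0,1]^{\calJ}$ from which its ranking is computed, and a unit exponential mark $e$.
A \emph{potential departure} $(t,j)$ occurs at rate $\mu_j$ for each server $j$.

\paragraph{State and events}
The state $X$ is the set of all waiting customers and all busy servers, so $|X|$ is the number of customers in the system.
It changes through the following events.
\begin{enumerate}[label=(E\arabic*),noitemsep]
\item\label{ev:arr} \emph{Arrival.} At time $a$, add $c$ to $X$.
\item\label{ev:att} \emph{Attempt.} At time $a+\tau_{ij}$, if $c\in X$ and $j\notin X$, replace $c$ by $j$.
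\item\label{ev:ab} \emph{Abandonment.} If $\gamma>0$, then at time $a+e/\gamma$ delete $c$ from $X$, if present.
\item\label{ev:dep} \emph{Potential departure $(t,j)$.} Order all customers with $(ij)\in\calL$ and $a+\tau_{ij}<t$ by the priority rule of server $j$ at time $t$, and place $j$ after them. Among these elements, delete from $X$ the first that belongs to $X$, if any.
\end{enumerate}
Simultaneous events of one customer are executed with the arrival first and the attempts in the order of its ranking.
Almost surely no other events coincide.
On the exceptional inputs we use a fixed order and ignore repeated points.

These events reproduce the dynamics described above.
Indeed, a customer that is still waiting after its attempt at $j$ has found $j$ busy, and \ref{ev:dep} cannot delete $j$ before it. Hence at all times
\begin{equation}
\label{eq:nonidling}
c\in X\text{ and $c$ is eligible for }j\quad\Longrightarrow\quad j\in X .
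\end{equation}
Initial states are always taken to be finite and to satisfy~\eqref{eq:nonidling}.
We write $X^s(t)$ for the state at time $t$ of the system that starts empty at time $s\leq t$.

\section{Achievable routing rates}
\label{sec:rates}
We show in Theorem~\ref{thm:rates} that the achievable routing rates form the set
\[
\calR:=\Bigl\{\bfr\in\R_{\geq0}^{\calL}:\ \sum_j r_{ij}=\lambda_i\ \ \forall\, i\in\calI,\quad \delta_j(\bfr)>0\ \ \forall\, j\in\calJ\Bigr\}.
\]
Let $\calS(\calA)$ be the set of servers compatible with some type in $\calA$.
By the max-flow min-cut theorem, applied with slightly reduced service rates, $\calR$ is non-empty if and only if
\begin{equation}
\label{eq:hall}
\sum_{i\in\calA}\lambda_i<\sum_{j\in\calS(\calA)}\mu_j,\qquad\forall\,\emptyset\neq\calA\subseteq\calI .
\end{equation}
This is the FCFS stability condition of~\cite{Adan2014,vanKempen2025}.
If it holds, then $\calR$ contains a strictly positive vector, since a small amount of flow can be moved to any unused line.

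\begin{theorem}
\label{thm:rates}
Fix any priority rule.
A vector $\bfr$ is the vector of routing rates of a stable threshold policy if and only if $\bfr\in\calR$.
The policy can be chosen with $\tau_{ij}<\infty$ exactly when $r_{ij}>0$.
In particular, under~\eqref{eq:hall} there is a stable threshold policy whose thresholds are all finite.
\end{theorem}

Our second result quantifies the cost of this control.
In steady state, let $N$ be the number of customers in the system and $Q_i$ the number of waiting type-$i$ customers.
Let $Y_j$ be the number of customers that are in service at $j$, or waiting and eligible for $j$.
By~\eqref{eq:normalization},
\begin{equation}
\label{eq:cover}
N\leq\sum_jY_j,\qquad\text{and}\qquad Q_i\leq Y_k\ \text{ whenever }\tau_{ik}=0 .
\end{equation}
For $\delta>0$, let $Z_\delta$ be the stationary number of customers in an $M/M/1$ queue with arrival rate $\lS$ and service rate $\lS+\delta$.
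Thus $\P(Z_\delta\geq n)=(\lS/(\lS+\delta))^n$ and $\E Z_\delta=\lS/\delta$.

\begin{theorem}
\label{thm:delay}
Fix any priority rule and any stable threshold policy, with routing rates $\bfr$.
Put $\delta_j:=\delta_j(\bfr)$, $\delta_{\min}:=\min_j\delta_j$ and $\delta_\Sigma:=\sum_j\delta_j$.
\begin{enumerate}[label=(\roman*)]
\item We have $\sum_j\delta_j\,\E Y_j\leq\lS$.
\item We have $\P(N\geq n)\geq\P(Z_{\delta_\Sigma}\geq n)$ for all $n$, and $\E h(N)\leq\E h(Z_{\delta_{\min}})$ for all non-decreasing convex $h$. In particular,
\[
\lS/\delta_\Sigma\ \leq\ \E N\ \leq\ \lS/\delta_{\min}.
\]
\item We have $\sum_{(ij):\,r_{ij}>0}r_{ij}\tau_{ij}\leq\lS/\delta_{\min}$.
If all score functions are non-decreasing, as for FCFS and static priorities, then also
\begin{equation}
\label{eq:tau_log}
\tau_{ij}\leq\frac{2\lS}{\lambda_i\delta_{\min}}\log\frac{2\lambda_i}{r_{ij}}\qquad\text{whenever }r_{ij}>0 .
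\end{equation}
\end{enumerate}
\end{theorem}

Part (i) is an equality when every type has a single line, so its constant cannot be improved.
Random routing with rates $\bfr$ creates independent $M/M/1$ queues, with $\sum_j(\mu_j-\delta_j)/\delta_j$ customers on average.
If the spare capacities are equal, this is $\lS/\delta_{\min}$.
In that case, by (ii) and Little's law, every stable threshold policy with rates $\bfr$ has an overall mean delay no larger than that of random routing.

The proof of Theorem~\ref{thm:rates} has three ingredients.
Firstly, the steady state is positively correlated (Lemma~\ref{lem:monotone}).
Next, this yields a Kingman-type inequality (Lemma~\ref{lem:kingman}), from which Theorem~\ref{thm:delay} also follows.
Lastly, the rates depend continuously on a suitable parametrization of the policies (Lemma~\ref{lem:continuity}).
The priority rule is arbitrary and fixed throughout.

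\begin{lemma}
\label{lem:monotone}
Fix a threshold policy and $\gamma\geq0$.
The set $X^s(t)$ can only grow when $s$ decreases, when a customer is added to the input, or when a potential departure is removed from it.
If the system is stable, then the following hold.
\begin{enumerate}[label=(\alph*)]
\item $X(t):=\bigcup_{s\leq t}X^s(t)$ is a finite, stationary and ergodic version of the system, and $\P(X(0)=\emptyset)>0$. The system started from any initial state coincides with $X$ after an almost surely finite time.
\item The routing rates exist, equal $\E D_{ij}(0,1]$ in the stationary version, and satisfy
\begin{equation}
\label{eq:flow}
\lambda_i-\sum_jr_{ij}=\E[\gamma Q_i],\qquad
\delta_j(\bfr)=\mu_j\,\P(j\notin X(0)),\qquad
\sum_{j:\,r_{ij}>0}r_{ij}\tau_{ij}\leq\E Q_i .
\end{equation}
\item If $F_1,F_2$ are bounded, measurable and non-decreasing under inclusion, then $\Cov(F_1(X(0)),F_2(X(0)))\geq0$.
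\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:kingman}
For every stable system with $\gamma\geq0$ and every non-decreasing $g:\{0,1,\dots\}\to\R$,
\begin{equation}
\label{eq:kingman}
\sum_j\delta_j(\bfr)\,\E\bigl[g(N)-g(N-Y_j)\bigr]\leq\lS\,\E\bigl[g(N+1)-g(N)\bigr].
\end{equation}
In particular, $\sum_j\delta_j(\bfr)\,\E Y_j\leq\lS$.
\end{lemma}

The rates are not continuous in the thresholds.
When two thresholds of one type cross, all customers of that type suddenly try the two servers in the opposite order.
We remove this jump by keeping the thresholds tied while the ranking distribution moves from one order to the other.
For $\bth\in\R^{\calL}$, define the \emph{policy $\bth$} by
\begin{equation}
\label{eq:param}
\tau_{ij}(\bth):=\operatorname{Leb}\Bigl(\bigl[\min_k\theta_{ik},\,\theta_{ij}\bigr]\setminus\bigcup_k[\theta_{ik},\theta_{ik}+1]\Bigr),
\end{equation}
where a type-$i$ customer with mark $\bfu$ ranks its servers by increasing $\theta_{ij}+u_j$.
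The thresholds~\eqref{eq:param} are continuous in $\bth$, and
\begin{equation}
\label{eq:param_bounds}
\tau_{ij}(\bth)=0\ \text{ if }\theta_{ij}=\min_k\theta_{ik},
\qquad
\tau_{ij}(\bth)\geq\theta_{ij}-\min_k\theta_{ik}-|\calJ| .
\end{equation}
If $\theta_{ik}\leq\theta_{ij}+1$, then $\tau_{ik}(\bth)\leq\tau_{ij}(\bth)$, because the interval $[\theta_{ij},\theta_{ij}+1]$ is removed in~\eqref{eq:param}.
So $\tau_{ij}(\bth)<\tau_{ik}(\bth)$ implies $\theta_{ij}+u_j<\theta_{ik}+u_k$.
Consequently,
\begin{equation}
\label{eq:order}
\text{a customer's attempts are executed in increasing order of }\theta_{ij}+u_j .
\end{equation}
We write $\bfr(\bth,\gamma)$ for the routing rates of policy $\bth$ with abandonment rate $\gamma$, if this system is stable.

\begin{lemma}
\label{lem:continuity}
Let $(\bth_n,\gamma_n)\to(\bth,\gamma)$ in $\R^{\calL}\times[0,\infty)$.
Suppose that the systems $(\bth_n,\gamma_n)$ are stable, with $\E N\leq C$ for a common constant $C$.
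Then the system $(\bth,\gamma)$ is stable, and $\bfr(\bth_n,\gamma_n)\to\bfr(\bth,\gamma)$.
\end{lemma}

To conclude, we raise $\theta_{ij}$ on lines that carry more than their target and lower it on lines that carry less, within a large cube.
A small abandonment rate keeps all these systems stable, and Brouwer's theorem gives a fixed point.
At the fixed point, a line below its target has threshold zero, and a line above its target has a very large threshold.
A type with lines of both kinds has a long queue.
By Lemma~\ref{lem:kingman}, the server on its line below target is then almost always busy, so its total load exceeds its target.
Up to the effect of abandonments, no server is loaded below its target, and this contradicts conservation of flow.

\section{Illustrative example: the $X$-model}
\label{sec:example}
Let $\calI=\calJ=\{1,2\}$ with all four lines present, under FCFS.
Take $\mu_1=\mu_2=1$ and $\lambda_1=\lambda_2=1-\eps$, with $0<\eps<1$.
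Suppose that type $i$ prefers server $i$, and that we accept mismatches at rate $\beta\in(0,(1-\eps)/2]$ in each direction:
\[
r_{12}=r_{21}=\beta,\qquad r_{11}=r_{22}=1-\eps-\beta .
\]
Then $\delta_1=\delta_2=\eps$.
By Theorem~\ref{thm:rates}, some stable threshold policy has these rates.
By Theorem~\ref{thm:delay}, any such policy satisfies
\[
\frac{1-\eps}{\eps}\leq\E N\leq\frac{2(1-\eps)}{\eps}.
\]
The two bounds are the values for one pooled server and for random routing.

We next show that the largest threshold $\tau$ of any such policy satisfies
\begin{equation}
\label{eq:X_bounds}
\frac1{2\eps}\log\frac{(1-\eps)^3}{2\beta}\ \leq\ \tau\ \leq\ \frac4\eps\log\frac2\beta .
\end{equation}
The upper bound follows from~\eqref{eq:tau_log}, since all four rates are at least $\beta$.
For the lower bound, let $\pi_i$ be the stationary probability that the oldest waiting customer has type $i$ and has waited at least $\tau$.
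On this event both servers are busy, and a completion at either of them starts this customer.
Hence $r_{12}\geq\pi_1$ and $r_{21}\geq\pi_2$.

Let $P$ be the number of potential departures in $(-\tau,0]$.
It is Poisson with mean $2\tau$ and independent of $X(-\tau)$.
If $|X(-\tau)|\geq P+3$, then a customer who was present at time $-\tau$ is still waiting at time $0$.
Theorem~\ref{thm:delay}(ii) gives $\P(N\geq n)\geq(1-\eps)^n$, and so
\[
2\beta\geq\pi_1+\pi_2\geq\E\bigl[(1-\eps)^{P+3}\bigr]=(1-\eps)^3\exp(-2\eps\tau).
\]
This proves~\eqref{eq:X_bounds}.
For $\eps\leq1/2$ and $\beta\leq1/32$, its two sides differ by at most an absolute constant factor.
In general, therefore, neither the factor $1/\delta_{\min}$ nor the logarithm in~\eqref{eq:tau_log} can be improved.

\section{Necessity of random tie-breaking}
\label{sec:assumption}
The model in~\cite{vanKempen2025} breaks ties by server index, which is harmless for its stability result.
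For routing rates, deterministic rankings are a real restriction.
Take one type with $\lambda_1<1$ and two servers with $\mu_1=\mu_2=1$.
Under a deterministic ranking, all customers make their first attempt at the same server $j$, at the instant they arrive.
Poisson arrivals see time averages, so for a stable policy~\eqref{eq:flow} gives
\[
r_{1j}\geq\lambda_1\P(j\notin X(0))=\lambda_1(1-r_{1j}),
\qquad\text{that is,}\qquad
r_{1j}\geq\frac{\lambda_1}{1+\lambda_1}>\frac{\lambda_1}{2}.
\]
An entire neighborhood of the even split is thus missed, whatever the thresholds.

\subsection{Other extensions}
Theorem~\ref{thm:rates} does not extend to service rates $\mu_{ij}$ that depend on the customer type.
The obstacle is the overload caused by inefficient sharing in the $X$-model, cf.~\cite{Perry2009}.
Take FCFS with $\lambda_1=\lambda_2=1/2$, $\mu_{11}=\mu_{22}=1$ and $\mu_{12}=\mu_{21}=1/4$.
The rates $r_{11}=r_{22}=0.45$ and $r_{12}=r_{21}=0.05$ give each server a load of $0.65$, and they require four finite thresholds.
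As long as all customers wait longer than the largest threshold, the system is an FCFS $M/G/2$ queue with arrival rate $1$ and mean service time $5/2$.
This queue is overloaded, so after two sufficiently long services it stays in this regime forever with positive probability.
Hence no policy with four finite thresholds is stable.

We leave two questions open.
The first is whether the rates determine the thresholds, and whether an online version of the adjustment in our proof converges to them.
The second is whether, under FCFS, thresholds do at least as well as random routing when the spare capacities are unequal.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:rates}}

\begin{proof}
\emph{Proof of sufficiency.}
Let $\bfr^*\in\calR$.
Give every line with $r^*_{ij}=0$ an infinite threshold and remove it from $\calL$.
Every type keeps at least one line.
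Define
\[
\delta^*:=\min_j\delta_j(\bfr^*),\qquad
K:=\frac{2\lS}{\delta^*},\qquad
M:=|\calJ|+1+\frac{K}{\min_{(ij)}r^*_{ij}},
\]
and fix $\gamma$ with $0<\gamma<\delta^*/(2|\calL|K)$.

We first find a fixed point.
A waiting customer has not yet reached its abandonment time, and the number of such customers in the input is Poisson with mean $\lS/\gamma$.
So every system $(\bth,\gamma)$ is stable, with $\E N\leq\lS/\gamma+|\calJ|$.
By Lemma~\ref{lem:continuity}, the map $\bth\mapsto\bfr(\bth,\gamma)$ is continuous.
By Brouwer's theorem, the map
\[
\bth\mapsto\Bigl(\min\bigl\{M,\ (\theta_{ij}+r_{ij}(\bth,\gamma)-r^*_{ij})^+\bigr\}\Bigr)_{(ij)\in\calL}
\]
has a fixed point $\bth\in[0,M]^{\calL}$.
Write $\bfr:=\bfr(\bth,\gamma)$. Then
\begin{equation}
\label{eq:fixed}
r_{ij}<r^*_{ij}\ \Longrightarrow\ \theta_{ij}=0,
\qquad\qquad
r_{ij}>r^*_{ij}\ \Longrightarrow\ \theta_{ij}=M .
\end{equation}

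We next show that, for every line $(ik)$,
\begin{equation}
\label{eq:claim}
r_{ik}<r^*_{ik}\ \text{ and }\ \delta_k(\bfr)\geq\tfrac12\delta^*
\quad\Longrightarrow\quad
r^*_{ij}-\gamma K\leq r_{ij}\leq r^*_{ij}\ \text{ for all lines }(ij)\text{ of type }i.
\end{equation}
Under these hypotheses $\theta_{ik}=0$, so $\tau_{ik}=0$ by~\eqref{eq:param_bounds}.
By~\eqref{eq:cover} and Lemma~\ref{lem:kingman},
\[
\E Q_i\leq\E Y_k\leq\lS/\delta_k(\bfr)\leq K .
\]
Suppose that $r_{ij}>r^*_{ij}$ for some $j$.
Then $\theta_{ij}=M$, so $\tau_{ij}\geq M-|\calJ|$ by~\eqref{eq:param_bounds}.
The last relation in~\eqref{eq:flow} gives $\E Q_i\geq r^*_{ij}(M-|\calJ|)>K$, a contradiction.
Hence the differences $r^*_{ij}-r_{ij}$ are non-negative for all $j$.
By the first relation in~\eqref{eq:flow}, they sum to $\gamma\E Q_i\leq\gamma K$.
This proves~\eqref{eq:claim}.

Call server $k$ \emph{congested} if $\delta_k(\bfr)<\delta^*/2$.
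A congested server has
\[
\sum_i(r_{ik}-r^*_{ik})=\delta_k(\bfr^*)-\delta_k(\bfr)>\delta^*/2 .
\]
On each line of a server that is not congested, $r_{ik}-r^*_{ik}\geq-\gamma K$ by~\eqref{eq:claim}.
If some server were congested, we would obtain
\[
0\geq\sum_{(ik)\in\calL}(r_{ik}-r^*_{ik})>\tfrac12\delta^*-|\calL|\gamma K>0,
\]
where the first inequality follows from~\eqref{eq:flow}.
So no server is congested.

A type with no line below its target has all its lines exactly at target, because $\sum_jr_{ij}\leq\lambda_i$.
To every other type we can now apply~\eqref{eq:claim}.
Thus
\[
r^*_{ij}-\gamma K\leq r_{ij}\leq r^*_{ij},\qquad(ij)\in\calL .
\]
In particular $\delta_j(\bfr)\geq\delta^*$ for all $j$, so $\E N\leq\lS/\delta^*$ by~\eqref{eq:cover} and Lemma~\ref{lem:kingman}.

Neither this bound nor $M$ depends on $\gamma$.
Choose $\gamma_n\downarrow0$ such that the corresponding fixed points converge to some $\bth^*\in[0,M]^{\calL}$.
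By Lemma~\ref{lem:continuity}, the system $(\bth^*,0)$ is stable and $\bfr(\bth^*,0)=\bfr^*$.
Its thresholds are finite on all lines that were kept.
The last statement of the theorem follows by taking $\bfr^*$ strictly positive.

\emph{Proof of necessity.}
For a stable policy with $\gamma=0$, Lemma~\ref{lem:monotone} gives $\sum_jr_{ij}=\lambda_i$ and $\delta_j(\bfr)\geq\mu_j\P(X(0)=\emptyset)>0$.
Hence $\bfr\in\calR$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:delay}}

We use the distributional form of Little's law~\cite{Keilson1988}.
Suppose that customers enter an ergodic subsystem as a Poisson process of rate $\lambda$, that they leave it one at a time in order of arrival, and that a customer's time in the subsystem is not affected by later arrivals to it.
Then the stationary number in the subsystem is distributed as the number of points of a rate-$\lambda$ Poisson process in an independent interval, whose length is the stationary time spent in the subsystem.

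\begin{proof}
(i) This is Lemma~\ref{lem:kingman} with $g(n)=n$.

(ii) The balance equation~\eqref{eq:balance} below gives $\lS\P(N=n-1)\leq\mu_\Sigma\P(N=n)$ for $n\geq1$.
Summing over $n\geq m$ yields $\P(N\geq m)\geq(\lS/\mu_\Sigma)\P(N\geq m-1)$.
Since $\mu_\Sigma=\lS+\delta_\Sigma$, the lower bound follows by induction.

For the upper bound, fix an integer $n\geq0$ and take $g(x)=(x-n)^+$ in~\eqref{eq:kingman}.
Then $g(N+1)-g(N)=\ind{N\geq n}$, and by~\eqref{eq:cover},
\[
\sum_j\bigl(g(N)-g(N-Y_j)\bigr)=\sum_j\min\{Y_j,(N-n)^+\}\geq(N-n)^+ .
\]
With $b_n:=\E(N-n)^+$, we obtain $\delta_{\min}b_n\leq\lS\P(N\geq n)$.
For $n=0$ this reads $b_0\leq\lS/\delta_{\min}$.
For $n\geq1$ we have $\P(N\geq n)=b_{n-1}-b_n$, so by induction
\[
b_n\leq\frac{\lS}{\delta_{\min}}\Bigl(\frac{\lS}{\lS+\delta_{\min}}\Bigr)^n=\E(Z_{\delta_{\min}}-n)^+ .
\]
On the non-negative integers, a non-decreasing convex function is a constant plus a non-negative combination of the functions $(x-n)^+$, $n\geq0$.
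This proves (ii).

(iii) The first bound follows from~\eqref{eq:flow} and $\sum_i\E Q_i\leq\E N$.
Suppose now that the score functions are non-decreasing.
Then customers of one type start service in order of arrival.
Indeed, a younger one cannot overtake at an attempt, by~\eqref{eq:nonidling}, and it cannot overtake at a departure, by the priority rule.
While a type-$i$ customer waits, later type-$i$ arrivals therefore do not enter service, so they have no effect on its waiting time.

The distributional form of Little's law thus applies to queue $i$.
Let $V_i$ be the stationary waiting time of a type-$i$ customer and let $z:=1+\delta_{\min}/(2\lS)$. By (ii),
\[
\E\exp\bigl(\lambda_i(z-1)V_i\bigr)=\E z^{Q_i}\leq\E z^{N}\leq\frac{\delta_{\min}}{\delta_{\min}-\lS(z-1)}=2 .
\]
A fraction $r_{ij}/\lambda_i$ of the type-$i$ customers uses line $(ij)$, and each of them waits at least $\tau_{ij}$.
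By Markov's inequality,
\[
r_{ij}/\lambda_i\leq\P(V_i\geq\tau_{ij})\leq2\exp\bigl(-\lambda_i\delta_{\min}\tau_{ij}/(2\lS)\bigr),
\]
which is~\eqref{eq:tau_log}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:monotone}}

We first recall the Harris--FKG inequality, in the following case of \cite[Thm.~20.4]{Last2017}.

\begin{theorem}[Harris--FKG]
\label{thm:fkg}
Let $\eta$ be a Poisson process with finite intensity measure, and let $B$ be a measurable subset of its ground space.
Let $f_1,f_2$ be bounded measurable functions that do not decrease when a point in $B$ is added, and do not increase when a point outside $B$ is added.
Then $\Cov(f_1(\eta),f_2(\eta))\geq0$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:monotone}]
\emph{Monotonicity.}
Let $X\subseteq X'$ be finite sets.
We check that each event, applied to both, preserves the inclusion and does not increase $|X'|-|X|$.
This is clear for \ref{ev:arr} and \ref{ev:ab}.
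Event \ref{ev:att} replaces the indicators of $c$ and $j$ by their minimum and maximum, respectively.
It is therefore monotone and preserves cardinalities.
In \ref{ev:dep}, the order does not depend on the state.
If $X'$ loses an element $y$ that belongs to $X$, then $y$ is also first in $X$, so $X$ loses it too.
If $X$ loses an element, then $X'$ also loses one.

Now add one point to the input.
If it is a potential departure, there is one extra event, which can only shrink the state.
If it is a customer $c$, then its attempts, its abandonment and its place in the order of \ref{ev:dep} have no effect on a set that does not contain $c$.
We may thus include them in both systems.
The only extra event is then the arrival of $c$, which enlarges the state.
In both cases the resulting inclusion is preserved by all later events.
The same argument applies to a larger initial state, and hence to an earlier starting time.

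\emph{Emptying the system.}
For an integer $L\geq1$, split $(t,t+1]$ into $L$ equal intervals.
Let $H_L(t)$ be the event that there is no arrival in $(t,t+1]$ and that every server has a potential departure in each interval.
This event is independent of the input up to time $t$, and
\[
\P(H_L(t))\geq\eps_L:=\exp(-\lS)\bigl(1-\exp(-\mu_{\min}/L)\bigr)^{L|\calJ|}>0 .
\]
By~\eqref{eq:normalization} and~\eqref{eq:nonidling}, a non-empty system has a busy server.
On $H_L(t)$ it therefore loses a customer in each interval until it is empty. For every policy and every $\gamma$, we conclude that
\begin{equation}
\label{eq:emptying}
\text{on $H_L(t)$, a system with at most $L$ customers at time $t$ is empty at time $t+1$.}
\end{equation}

(a) The variable $|X^s(0)|$ has the law of $|X^0(-s)|$, and it increases to $|X(0)|$ as $s\to-\infty$.
So stability is equivalent to $X(0)$ being finite almost surely.
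In that case, almost surely, for each integer $m$ we have $X^s(m)=X(m)$ for all sufficiently negative $s$.
For these $s$, the processes $X^s$ and $X$ agree on $[m,\infty)$.
Hence $X$ follows the dynamics.
It is stationary and ergodic, also along integer times, since it is a shift-equivariant function of the Poisson input.
Moreover, $X(t)$ depends only on the input up to time $t$.
Taking $L$ with $\P(|X(0)|\leq L)>0$ in~\eqref{eq:emptying} shows that $\P(X(0)=\emptyset)>0$.

Let $X'$ start at time $0$ from a state with at most $L$ elements.
By the first step, $|X'(t)|\leq|X^0(t)|+L\leq|X(t)|+L$.
By ergodicity, there is almost surely an integer $m\geq0$ such that $X(m)=\emptyset$ and $H_L(m)$ occurs.
Then $X$ and $X'$ are both empty at time $m+1$, and they agree afterwards.

(b) In the stationary version, $D_{ij}(0,1]$ is at most one plus the number of potential departures at $j$ in $(0,1]$, so it is integrable.
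By the ergodic theorem and (a), the rates exist and equal $\E D_{ij}(0,1]$.
Customers join queue $i$ at rate $\lambda_i$, and leave it at rate $\sum_jr_{ij}+\E[\gamma Q_i]$.
These rates agree because the queue length is stationary and finite.
Service starts and completions at $j$ alternate, and completions occur at rate $\mu_j\P(j\in X(0))$.
This gives the first two relations in~\eqref{eq:flow}.
A customer who starts service on line $(ij)$ during $(0,\tau_{ij}]$ was waiting at time $0$.
Hence $Q_i\geq\sum_{j:\,r_{ij}>0}D_{ij}(0,\tau_{ij}]$, with $Q_i$ taken at time $0$.
Taking expectations gives the third relation.

(c) By monotonicity, Theorem~\ref{thm:fkg} applies to $F_1(X^s(0))$ and $F_2(X^s(0))$, with $\eta$ the input on $(s,0]$ and $B$ the set of customer points.
Since $X^s(0)=X(0)$ for all sufficiently negative $s$, the claim follows by bounded convergence.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:kingman}}

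\begin{proof}
All variables are taken at time $0$ in the stationary version.
Let $S_j:=\ind{j\in X(0)}$ and $Q:=\sum_iQ_i$.
The number of customers increases by one at rate $\lS$, and decreases by one at rate
\[
R:=\sum_j\mu_jS_j+\gamma Q .
\]
Jumps from $n-1$ to $n$ and from $n$ to $n-1$ alternate, so
\begin{equation}
\label{eq:balance}
\lS\,\P(N=n-1)=\E\bigl[R\,\ind{N=n}\bigr],\qquad n\geq1 .
\end{equation}

Assume first that $g$ is bounded.
Since $R=0$ when $N=0$, equation~\eqref{eq:balance} gives $\E R=\lS$ and $\E[Rg(N)]=\lS\E g(N+1)$.
Therefore,
\begin{equation}
\label{eq:drift}
\lS\,\E\bigl[g(N+1)-g(N)\bigr]=\Cov(R,g(N))\geq\sum_j\mu_j\Cov(S_j,g(N)).
\end{equation}
Here we dropped the term $\Cov(\gamma Q,g(N))$.
It is non-negative by Lemma~\ref{lem:monotone}(c), applied to truncations of the integrable variable $\gamma Q$.

Fix $j$.
If $S_j=0$, then $Y_j=0$ by~\eqref{eq:nonidling}.
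Moreover, $N-Y_j$ counts the elements of $X(0)$ that are neither server $j$ nor a customer eligible for $j$.
Whether a customer is eligible at time $0$ depends only on its own type and arrival time.
So $N-Y_j$ is non-decreasing under inclusion, and so is $S_j$.
By Lemma~\ref{lem:monotone}(c),
\[
\E\bigl[(1-S_j)g(N)\bigr]=\E\bigl[(1-S_j)g(N-Y_j)\bigr]\leq\P(S_j=0)\,\E g(N-Y_j).
\]
It follows that
\[
\Cov(S_j,g(N))=\P(S_j=0)\,\E g(N)-\E\bigl[(1-S_j)g(N)\bigr]\geq\P(S_j=0)\,\E\bigl[g(N)-g(N-Y_j)\bigr].
\]
We have $\mu_j\P(S_j=0)=\delta_j(\bfr)$ by~\eqref{eq:flow}, so substitution into~\eqref{eq:drift} proves~\eqref{eq:kingman} for bounded $g$.

For general $g$, apply this to $x\mapsto g(\min\{x,m\})$, whose increments are at most those of $g$.
Then let $m\to\infty$ and use Fatou's lemma on the left side.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:continuity}}

\begin{proof}
We run all systems on the same input.
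For an integer $m\geq1$, let $D^m_{ij}(\bth,\gamma)$ be the number of service starts on line $(ij)$ during $(0,1]$ in the system that starts empty at time $-m$.

\emph{Finite horizon.}
The input has finitely many points in $(-m,1]$.
Their event times depend continuously on $(\bth,\gamma)$, where the abandonment times are infinite if $\gamma=0$.
At the limit point $(\bth,\gamma)$, the following hold almost surely:
\begin{itemize}[noitemsep]
\item events of different input points occur at different times, and no event occurs at time $0$ or $1$;
\item no abandonment coincides with another event of the same customer;
\item the numbers $\theta_{ij}+u_j$ of each customer are distinct.
\end{itemize}
Together with~\eqref{eq:order}, this shows that for all large $n$ the systems $(\bth_n,\gamma_n)$ and $(\bth,\gamma)$ execute the same events in the same order, both in $(-m,0]$ and in $(0,1]$.
The customers that are eligible at a potential departure are determined by this order, and their scores do not depend on the parameters.
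So the two systems pass through the same sequence of states.
In particular, $X^{-m}(0)$ and $D^m_{ij}$ agree for all large $n$.

For each system $(\bth_n,\gamma_n)$ we have $\E|X^{-m}(0)|\leq\E N\leq C$.
By Fatou's lemma, the same bound holds for $(\bth,\gamma)$.
Letting $m\to\infty$ shows that this system is stable, with $\E N\leq C$.
Next, let $P_j$ be the number of potential departures at $j$ in $(0,1]$.
Since $D^m_{ij}\leq1+P_j$, dominated convergence gives
\begin{equation}
\label{eq:finite_horizon}
\E D^m_{ij}(\bth_n,\gamma_n)\to\E D^m_{ij}(\bth,\gamma)\qquad\text{for every }m .
\end{equation}

\emph{Uniform approximation.}
Consider any stable system with $\E N\leq C$.
Let $U_m$ be the event that its stationary version $X$ is never empty during $[-m,0]$.
Outside $U_m$, the process $X^{-m}\subseteq X$ is empty together with $X$ at some time in $[-m,0]$, and the two agree afterwards.
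As $U_m$ is independent of $P_j$,
\begin{equation}
\label{eq:uniform}
|r_{ij}-\E D^m_{ij}|\leq(1+\mu_j)\,\P(U_m).
\end{equation}

Fix an integer $L\geq1$, and call a time $t\in\{-m,\dots,-1\}$ \emph{low} if $|X(t)|\leq L$.
The expected number of these $m$ times that are not low is at most $mC/L$.
Hence fewer than $m/2$ of them are low with probability at most $2C/L$.
By~\eqref{eq:emptying}, on $U_m$ the event $H_L(t)$ fails at every low time.
The successive low times are stopping times for the input, and at each of them $H_L(t)$ has conditional probability at least $\eps_L$.
Therefore,
\[
\P(U_m)\leq2C/L+(1-\eps_L)^{m/2}.
\]
This bound does not depend on the policy or on $\gamma$.
Taking first $L$ and then $m$ large makes the right side of~\eqref{eq:uniform} arbitrarily small, simultaneously for all systems $(\bth_n,\gamma_n)$ and for $(\bth,\gamma)$.
With~\eqref{eq:finite_horizon}, this proves $\bfr(\bth_n,\gamma_n)\to\bfr(\bth,\gamma)$.
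\end{proof}

\end{document}
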